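# Preference Logic Networks over Trees: An FPRAS for Counting the Trees That Extend a Partial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic preference logic networks (PPLNs) define distributions over rankings, and their approximate inference rests on counting the linear extensions of a partial order. The extension to worlds that are trees was left open when PPLNs were introduced. In this paper, we solve the counting problem on which it depends. We give a fully polynomial randomized approximation scheme (FPRAS) for the number of rooted trees, or forests, on a given set that satisfy an arbitrary collection of statements "$a$ is an ancestor of $b$". We also give an almost uniform sampler. Linear extensions are a special case. The proof shows that (i) in an inverse-polynomial fraction of the solutions, all items required to have a descendant lie on one branch; and (ii) the number of these solutions is within a polynomial factor of a log-concave integral. This yields approximate inference over trees with any number of hard ancestor statements and logarithmically many soft ones of non-negative weight. In contrast, approximating the partition function is NP-hard if we admit negated ancestor statements, parent statements, or arbitrarily many soft statements.

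## 1 Introduction

Stated preferences are almost always incomplete, and probabilistic models fill the gaps by averaging over all completions. In the *probabilistic preference logic networks* (PPLNs) of Lukasiewicz, Martinez, and Simari [19], the completions are rankings. Their approximation algorithm relies on a classical fact: the linear extensions of a strict partial order (SPO) can be counted approximately in polynomial time [6, 14]. They name trees as a richer kind of possible world and leave this case to future work.

Suppose that a customer prefers espresso to latte, and tea to cocoa. Six rankings agree with this, and each forces a choice between espresso and tea. If preferences form a hierarchy, in which an item is preferred exactly to its descendants, then items may also be incomparable. There are now eleven possible worlds (Example 3). Can such worlds be counted and sampled when there are many items and statements?

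The usual methods do not apply directly. The matrix-tree theorem handles constraints on parents, whereas ours concern ancestors. Linear extensions correspond to simplices of equal volume that tile a convex body [21], and we know of no such tiling for trees. Even fixing one edge at a time leads to a class of instances that is NP-hard to approximate. Nevertheless, the answer is positive. Our contributions are the following:

- We give an FPRAS and an almost uniform sampler for the rooted trees, or forests, whose ancestor relation contains a given SPO (Theorem 3). The SPO is arbitrary. To our knowledge, not even a polynomial-factor approximation was known.
- We prove that, in a uniformly random such forest on $n$ items, all non-minimal items of the SPO lie on a single branch with probability $\Omega(n^{-3})$ (Theorem 4).
- We obtain approximate query answering for PPLNs over trees with any number of hard atoms and $k$ soft conjunctions of atoms of non-negative weight, in time $2^k$ times a polynomial (Theorem 8).
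- We show that negated hard atoms, hard parent statements, and arbitrarily many soft atoms each make the partition function NP-hard to approximate (Theorem 2).

Section 2 collects the tools that we use. Section 3 defines PPLNs over trees and states the complexity results. Section 4 reduces counting to the case of a single branch, and Section 5 reduces that case to convex volumes, each at the cost of a polynomial factor. Section 6 removes these factors. Sections 7 and 8 discuss related work and open problems.

## 2 Preliminaries on Trees and Approximate Counting

We use exponential generating functions (EGFs) in a variable $y$, and write $\partial=d/dy$. The notation $A\preceq B$ means coefficientwise inequality. For series with non-negative coefficients, it is preserved by sums, products, and $\partial$, and Leibniz's rule gives $A\,\partial^dB\preceq\partial^d(AB)$.

The EGF of rooted labeled trees is $T=\sum_{k\ge1}k^{k-1}y^k/k!$, and that of rooted forests is $e^T$. We have $T=ye^T$, and $T$ increases from $0$ to $1$ on $[0,1/e]$; see [7]. Put $\zeta=1/(1-T)$ and $\Lambda=1-1/T'$. Direct calculation gives

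$$T'=e^T\zeta,\qquad \Lambda=y+1-e^{-T},\qquad \Lambda'=1+\zeta,\qquad T''=T'\Lambda'T', \tag{1}$$

$$\partial\big(e^{mT}\zeta^r\big)=(m+r\zeta)\,e^{(m+1)T}\zeta^{r+1}. \tag{2}$$

Thus $\Lambda$ has non-negative coefficients. It is convex and increasing, with $\Lambda(0)=0$ and $\Lambda(1/e)=1$.

An *FPRAS* returns, with probability at least $3/4$, an estimate within a factor $1+\epsilon$, in time polynomial in the input size and $1/\epsilon$. The success probability can be amplified by taking medians. An *almost uniform sampler* achieves total variation distance at most $\epsilon$ from the uniform distribution within the same time bound. We need three known results.

**Fact 1** (Lovász [17]). If $\rho$ is a supermodular function on the subsets of a finite set $C$ and $\rho(\emptyset)=0$, then $\theta\mapsto\int_0^\infty\rho(\{c:\theta_c>s\})\,ds$ is concave on $\mathbb R_{\ge0}^C$.

**Fact 2** (Dyer, Frieze, and Kannan [6]). There is an FPRAS for the volume of a convex body given by a weak membership oracle, a ball inside it, and a ball containing it.

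For the third result, a *search tree* is an implicitly given rooted tree with positive integer edge weights. The weight of a path is the product of its edge weights. The *value* of a node is the total weight of the paths from it down to leaves.

**Fact 3** (Sinclair and Jerrum [20]). Consider a search tree of depth $d$. Suppose that in time $\tau$ one can list the children of any node with their edge weights, and estimate its value within a factor $R$ with probability at least $3/4$. Then, in time polynomial in $d,\tau,R,1/\epsilon$, one can estimate the value of the root within a factor $1+\epsilon$ with probability at least $3/4$. One can also sample a root-to-leaf path in proportion to its weight, up to total variation distance $\epsilon$.

In [20], this is phrased for self-reducible relations. The paths form such a relation once an edge of weight $w$ is regarded as $w$ parallel edges, one of which is selected bit by bit.

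## 3 PPLNs over Trees

**Syntax.** Let $\mathcal H$ be a set of $n\ge1$ *items*, such as a Herbrand base. As in [19], an *atom* has the form $a\succ b$ with $a,b\in\mathcal H$, and a *statement* is a Boolean combination of atoms. A PPLN is a finite set of statements with weights in $\mathbb R\cup\{\infty\}$. Statements of weight $\infty$ are *hard*, and the others are *soft*. A finite weight $w$ is specified by the rational number $e^w$.

**Semantics.** Only the notion of world changes.

**Definition 1** A *possible world* is a rooted forest with node set $\mathcal H$ and unordered children. It satisfies $a\succ b$ iff $a$ is a proper ancestor of $b$.

We often view a forest as a tree with an additional root $\top$. A world that violates a hard statement has score zero. Otherwise, its score is the product of $e^w$ over the soft statements that it satisfies. Probabilities are scores divided by their sum $Z$, the *partition function*.

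**Definition 2** A *forest extension* of an SPO $O$ is a world whose ancestor relation contains $O$. Their number is denoted $\mathcal F(O)$. A *tree extension* is a forest extension with one root.

The number of tree extensions is $\sum_x\mathcal F(O-x)$, where $x$ ranges over the maximal items. It therefore suffices to count and sample forests.

**Queries.** A query is a statement $Q$, and $\Pr(Q)$ is the total probability of the worlds that satisfy it.

**Example 3** Take the hard atoms $\mathit{espresso}\succ\mathit{latte}$ and $\mathit{tea}\succ\mathit{cocoa}$. One world consists of two separate trees. Five have espresso as their only root, since latte can be a sibling of tea, the parent of tea, the parent of cocoa, a sibling of cocoa, or the child of cocoa. Five more have tea as their only root. Hence $Z=11$ and $\Pr(\mathit{espresso}\succ\mathit{tea})=5/11$. ■

**Complexity Results.** We begin with the limits of what can be computed.

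**Theorem 1** *Computing $\mathcal F(O)$ is #P-hard.*

*Proof.* Add a new item below all items of an SPO. The ancestors of a node form a chain, so the forest extensions of the result correspond to the linear extensions of the original SPO. Counting these is #P-hard [4]. □

In the next theorem only, we also consider *parent statements*, of the form "$a$ is the parent of $b$".

**Theorem 2** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Z$ within a polynomial factor for PPLNs consisting of: (a) hard negated atoms; or (b) hard atoms and hard parent statements; or (c) soft atoms of non-negative weight.*

*Proof.* (a) Let $(V,E)$ be a cubic graph with $\nu$ vertices, and let $s$ be an even constant. The items are the vertices, $3^{3s/2}$ private *guards* for each vertex, and $s$ copies of each edge. Negate every atom except those that place a guard above its vertex or a vertex above a copy of an incident edge.

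Let $S$ be the set of vertices that are roots in a world. Every other vertex chooses a guard as its parent and can have no children. Every edge copy chooses an endpoint in $S$ or no parent. Thus

$$Z=\sum_{S\subseteq V}3^{(3s/2)|V\setminus S|}\prod_{f\in E}(1+|f\cap S|)^s=3^{s|E|}\sum_{S\subseteq V}(4/3)^{s\cdot\mathrm{cut}(S)/2}.$$

An estimate within a factor $2^\nu$ determines the maximum cut up to $O(\nu/s)$. The maximum cut is at least $3\nu/4$, and it is NP-hard to approximate within some constant factor on cubic graphs [1]. A large enough $s$ proves the claim.

(b) We reduce from minimum linear arrangement [8]: given $(V,E)$ with $\nu$ vertices, minimize $\mathrm{cost}(r)=\sum_{ab\in E}|r_a-r_b|$ over bijections $r\colon V\to\{1,\dots,\nu\}$. Put $N=2\nu^4$ and $s=N\nu^2$.

The $h=\nu+N$ *heavy* items are the vertices and a chain of $N$ items below all of them. For each edge, add $2s$ *light* items below both endpoints. For each vertex $a$, add $s(\nu-\deg a)$ light items below $a$. There are $\ell=s\nu^2$ light items. Finally, use parent statements to give each heavy item $w-1$ new children, where $w=\ell(h+\ell)$.

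Contracting these children into their parents leaves a forest with a factor $w$ for each child of a heavy item. The heavy items form a chain, which ranks $V$ from the bottom by a bijection $r$. For a light item $c$, let $r_c$ be the least rank of a vertex required to be above it.

For fixed $r$, the forests in which all parents are heavy contribute $w^{h+\ell-1}\prod_c(N+r_c)$. All forests together contribute at most $(w+\ell)^{h-1}\prod_c(w(N+r_c)+\ell)$, which is at most $e$ times as much. Moreover,

$$\sum_c r_c=s\Big(\tfrac{\nu^2(\nu+1)}2-\mathrm{cost}(r)\Big),\qquad 0\le\sum_c\Big(\frac{r_c}N-\ln\Big(1+\frac{r_c}N\Big)\Big)\le\frac{\nu^2}4 .$$

So $\ln Z$ equals a known quantity minus $\nu^2\min_r\mathrm{cost}(r)$, up to an error in $[-\nu^2/4,\,1+\ln\nu!]$. For large $\nu$, a polynomial-factor estimate of $Z$ determines the minimum.

(c) Give each arc of a digraph an atom with $e^w=(n+1)^{2n}$. A set of atoms is satisfiable iff it is acyclic, and there are $(n+1)^{n-1}$ worlds. An estimate of $Z$ thus determines the size of a largest acyclic subgraph, which is NP-hard to compute [8]. □

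Our main result is that hard atoms alone are tractable, whatever their number and arrangement.

**Theorem 3** *There are an FPRAS and an almost uniform sampler for the forest extensions of an arbitrary SPO. The same holds for its tree extensions.*

The proof occupies Sections 4 to 6.

## 4 Approximations via a Single Branch

Fix an SPO $O$. Let $C$ be its set of minimal items, including isolated ones, and let $U=\mathcal H\setminus C$ be its set of *upper* items.

**Definition 4** $D(O)$ is the number of pairs $(\lambda,v)$ such that $\lambda$ is a forest extension, $v\in\mathcal H\cup\{\top\}$, and every upper item lies on the path from $\top$ to $v$, endpoints included.

**Theorem 4** *There is a non-decreasing function $\beta(n)=O(n^2)$ such that every SPO on $n$ items satisfies*

$$\frac{D(O)}{n+1}\le\mathcal F(O)\le\beta(n)\,D(O).$$

*In particular, the upper items form a chain in an $\Omega(n^{-3})$ fraction of the forest extensions.*

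The left inequality is immediate. For the right one, we write $D(O)$ as a weighted count of words and show that shuffling words pays for branching.

**Counting along a branch.** Let $\pi=(x_1,\dots,x_u)$ list a linear extension of $U$ from bottom to top, and put $x_{u+1}=\top$, which we regard as above every item. Let $C_i$ contain the minimal items for which $x_i$ is the first listed item above them in $O$, and let $d_i=|C_i|$. Define

$$\mathcal D_\pi(g_1,\dots,g_{u+1})=\Big[\partial^{d_{u+1}}\big(g_{u+1}\cdots\partial^{d_2}(g_2\,\partial^{d_1}g_1)\cdots\big)\Big](0).$$

Take a pair $(\lambda,v)$ whose upper items appear in the order $\pi$, and cut the edge into each upper item. The piece rooted at $x_i$ has one marked node: the parent of $x_{i-1}$, or $v$ if $i=1$. There are $(s+1)^s$ such marked pieces on $s$ given minimal items, so their EGF is $T'$. An item of $C_i$ may belong to any of the first $i$ pieces. By Leibniz's rule,

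$$D(O)=\sum_\pi\mathcal D_\pi(T',\dots,T'). \tag{3}$$

**Recurrences.** A *down-set* is a downward closed set. Throughout, $J$ denotes a down-set of $U$, and $C(J)$ is the set of minimal items below some member of $J$. Every down-set $X$ of $O$ consists of some $J\cup C(J)$ together with $k$ *free* items, which are isolated in $X$. Its upper items are exactly those of $J$. We write $\mathcal F(X)$ and $D(X)$ for the counts of the induced SPO.

For fixed $J$, let $F_J$ and $D_J$ be the EGFs of these counts with respect to $k$. For $x$ maximal in $J$, put $d(J,x)=|C(J)\setminus C(J-x)|$. Equation (3) gives

$$D_\emptyset=T',\qquad D_J=T'\sum_{x\in\max J}\partial^{d(J,x)}D_{J-x}. \tag{4}$$

Let $G_J$ count the forests in which every tree meets $J$. A tree that misses $J$ has only free items, so $F_J=e^TG_J$ and $G_\emptyset=1$. A *split* of $J$ is an unordered partition into non-empty down-sets $J_1,J_2$ with $C(J_1)\cap C(J_2)=\emptyset$.

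For $J\ne\emptyset$, the forests counted by $G_J$ are of three kinds. Single trees with a free root contribute $yF_J=TG_J$. Single trees with root $x\in\max J$ contribute $\partial^{d(J,x)}F_{J-x}$. Every forest with several trees respects at least one split. Moving $TG_J$ to the left and multiplying by $\zeta$ yields

$$G_J\preceq\zeta\sum_{x\in\max J}\partial^{d(J,x)}\big(e^TG_{J-x}\big)+\zeta\sum_{\text{splits}}G_{J_1}G_{J_2}. \tag{5}$$

**Definition 5** A *word* $\omega$ for $J$ is an ordered partition of $J\cup C(J)$ into *letters*. Each letter is a single item of $J$ or a non-empty subset of $C(J)$. If $a$ is above $b$ in $O$, the letter of $a$ must precede that of $b$. The number of letters is $|\omega|$, and the *weight* of $\omega$ is the series

$$\mathrm{wt}(\omega)=\prod_{\text{letters }B\subseteq C(J)}\partial^{|B|}\Lambda .$$

Let $x\in\max J$ and $d=d(J,x)$. For a word $\sigma$ for $J-x$, let $\mathrm{Ext}(x,\sigma)$ contain the words for $J$ that start with $x$ and reduce to $\sigma$ when $x$ and the $d$ items of $C(J)\setminus C(J-x)$ are deleted. For $J\neq\emptyset$, these sets partition the words for $J$.

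Regard the factors $T'$ in $\mathrm{wt}(\sigma)(T')^{|\sigma|+1}$ as the gaps of $\sigma$, including the two ends. One differentiation then inserts one new minimal item in all possible ways. It either enlarges a letter, turning $\partial^s\Lambda$ into $\partial^{s+1}\Lambda$, or creates a letter in a gap, turning $T'$ into $T'\Lambda'T'$. Induction on (4) gives

$$D_J=\sum_{\omega}\mathrm{wt}(\omega)\,(T')^{|\omega|+1}. \tag{6}$$

Since $\partial e^T\preceq T'\Lambda'e^T$, the insertion rule remains an upper bound if the last gap carries $e^T$:

$$\partial^d\big(\mathrm{wt}(\sigma)(T')^{|\sigma|}e^T\big)\preceq\sum_{\omega\in\mathrm{Ext}(x,\sigma)}\mathrm{wt}(\omega)(T')^{|\omega|-1}e^T. \tag{7}$$

**Example 6** In Example 3, six words for $U$ have four letters, and each has weight $\Lambda'(0)^2=4$ at $y=0$. Two more end in the letter $\{\mathit{latte},\mathit{cocoa}\}$ and have weight $\Lambda''(0)=1$. Thus $D(O)=26$. ■

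**Shuffles.** A split is *compatible* with a word if each letter lies within $J_1\cup C(J_1)$ or within $J_2\cup C(J_2)$. For a fixed split, words $\omega_1,\omega_2$ for its sides, of lengths $j$ and $L-j$, have $\binom Lj$ shuffles. These are compatible words for $J$ of weight $\mathrm{wt}(\omega_1)\mathrm{wt}(\omega_2)$, and every compatible word arises exactly once. We may thus replace a sum over pairs $(\omega_1,\omega_2)$ by a sum over compatible words, dividing each term by $\binom Lj$.

**Lemma 1** *Let $\omega$ have length $L$, and let $j\le L/2$. The number of compatible splits in which one side receives $j$ letters is zero if $j<2$, and at most $\binom Lj^{1/2}$ otherwise.*

*Proof.* Join two letters if they contain comparable items. Every item of $J$ is above an item of $C(J)$, and every item of $C(J)$ is below an item of $J$. So every component of this graph has at least two letters, and there are at most $\lfloor L/2\rfloor$ components.

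A side with $j$ letters is a union of at most $\lfloor j/2\rfloor$ components, and these unions form an antichain. By the LYM inequality, their number is at most $\binom{\lfloor L/2\rfloor}{\lfloor j/2\rfloor}$. Finally, since $j\le L/2$,

$$\binom Lj\ge\binom{\lfloor L/2\rfloor}{\lfloor j/2\rfloor}\binom{\lceil L/2\rceil}{\lceil j/2\rceil}\ge\binom{\lfloor L/2\rfloor}{\lfloor j/2\rfloor}^2. \qquad\square$$

Define the non-decreasing sequence $\beta$ by $\beta(1)=1$ and

$$\beta(L)=\beta(L-1)+\sum_{2\le j\le L/2}\binom Lj^{-1/2}\beta(j)\,\beta(L-j). \tag{8}$$

**Lemma 2** *For $J\ne\emptyset$, we have $G_J\preceq e^T\sum_\omega\beta(|\omega|)\,\mathrm{wt}(\omega)\,(T')^{|\omega|-1}$.*

*Proof.* We use induction on $|J|$. If $J=\{x\}$, then $d=d(J,x)\ge1$, and (5) gives

$$G_J\preceq\zeta\,\partial^de^T\preceq\partial^{d-1}(\zeta T'e^T)\preceq\partial^{d-1}(\Lambda'T'e^T).$$

Inserting the remaining $d-1$ items as in (7) proves the claim.

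Now let $|J|\ge2$. We bound the multiple of $e^T\mathrm{wt}(\omega)(T')^{L-1}$ that (5) assigns to a word $\omega$ of length $L$. In the first sum,

$$\zeta\,\partial^d(e^TG_{J-x})\preceq\partial^d(T'G_{J-x})\preceq\sum_\sigma\beta(|\sigma|)\,\partial^d\big(\mathrm{wt}(\sigma)(T')^{|\sigma|}e^T\big).$$

The word $\omega$ lies in exactly one set $\mathrm{Ext}(x,\sigma)$, and $|\sigma|\le L-1$. By (7), it receives at most $\beta(L-1)$.

In the second sum, the identity $\zeta e^T=T'$ gives

$$\zeta G_{J_1}G_{J_2}\preceq e^T\sum_{\omega_1,\omega_2}\beta(|\omega_1|)\beta(|\omega_2|)\,\mathrm{wt}(\omega_1)\mathrm{wt}(\omega_2)\,(T')^{|\omega_1|+|\omega_2|-1}.$$

After passing to shuffles, $\omega$ receives $\beta(j)\beta(L-j)/\binom Lj$ from each compatible split whose smaller side has $j$ letters. By Lemma 1 and (8), its total is at most $\beta(L)$. □

**Lemma 3** $\beta(L)=O(L^2)$.

*Proof.* For $i\le j\le L/2$, we have

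$$\binom Lj\ge(L/j)^j\ge(L/j)^i\,2^{j-i}. \tag{9}$$

Taking $i=2$ gives a constant $A>0$ with $\sum_{2\le j\le L/2}\binom Lj^{-1/4}\le AL^{-1/2}$ for all $L$.

We first show that $\beta$ is subexponential. Put $r_i=1+Ai^{-1/4}$ and $\gamma(L)=\prod_{i=2}^Lr_i$. Since $i^{1/4}r_i$ is increasing,

$$\frac{\gamma(j)\gamma(L-j)}{\gamma(L)}=\frac1{r_1}\prod_{i=1}^j\frac{r_i}{r_{L-j+i}}\le\frac1{1+A}\binom Lj^{1/4}.$$

So the sum in (8), evaluated for $\gamma$, is at most

$$\gamma(L)\frac{AL^{-1/2}}{1+A}\le\gamma(L)\frac A{L^{1/4}+A}=\gamma(L)-\gamma(L-1).$$

By induction, $\beta(L)\le\gamma(L)=\exp(O(L^{3/4}))$.

Now use $\beta(L-j)\le\beta(L-1)$ in (8). Apply (9) with $i=2$ to the term $j=2$, and with $i=3$ to the others:

$$\frac{\beta(L)}{\beta(L-1)}\le1+\frac2L+L^{-3/2}\sum_{j\ge3}j^{3/2}2^{(3-j)/2}\beta(j).$$

The series converges by the first part. Multiplying over $L$ proves the lemma. □

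*Proof of Theorem 4.* Words have at most $n$ letters, and $e^T\preceq T'$. Lemma 2 and (6) therefore give $F_J=e^TG_J\preceq\beta(n)D_J$, which also holds for $J=\emptyset$. Take $J=U$ and compare coefficients. The last assertion follows because each forest contributes at most $n+1$ pairs to $D(O)$. □

The same argument shows that large separations are rare. Call a forest extension of a down-set with $u$ upper items *$M$-wide* if some collection of its trees contains exactly $u_1$ upper items, where $\binom u{u_1}>M$.

**Theorem 5** *For every down-set $X$ and every $M\ge1$, the fraction of forest extensions of $X$ that are $M$-wide is at most $n(n+1)\beta(n)^2M^{-1/2}$.*

*Proof.* Let $J=X\cap U$. The EGF of the $M$-wide forests is bounded by $\sum e^TG_{J_1}G_{J_2}$, taken over the splits with $\binom u{|J_1|}>M$. Apply Lemma 2, use $e^{3T}\preceq(T')^3$, and pass to shuffles.

Each side has at least as many letters as upper items, so only lengths with $\binom Lj>M$ occur. By Lemma 1, a word $\omega$ receives at most $n\beta(n)^2M^{-1/2}$ times $\mathrm{wt}(\omega)(T')^{L+1}$. The claim follows from (6) and $D(X)\le(n+1)\mathcal F(X)$. □

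## 5 Approximations via Convex Volumes

The terms of (3) can differ by exponential factors, so sampling $\pi$ uniformly does not suffice. We replace each derivative by an optimized shift and each factor $T'$ by an integral. The orders $\pi$ then fit together into a single log-concave integral.

**Definition 7** Let $\mathcal K$ be the cone of vectors $t\in\mathbb R_{\ge0}^{U\cup\{\top\}}$ with $t_a\ge t_b$ whenever $a$ is above $b$. For $c\in C$, let $\theta_c(t)$ be the minimum of $t_a$ over all $a\in U\cup\{\top\}$ above $c$. For $\delta\in\mathbb R_{>0}^C$ with $\sum_c\delta_c<1/e$, put

$$\Phi_\delta(t)=t_\top-\int_0^\infty\Lambda\Big(\sum_{c:\,\theta_c(t)>s}\delta_c\Big)ds+\sum_{c\in C}\ln(e\delta_c).$$

Finally, let $\Phi=\sup_\delta\Phi_\delta$ and $I(O)=\int_{\mathcal K}e^{-\Phi(t)}\,dt$.

**Theorem 6** *The function $\Phi$ is convex, and $D(O)\le I(O)\le(n+1)^3D(O)$.*

The following lemma controls the loss from replacing one derivative.

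**Lemma 4** *Let $g$ be obtained from the constant $1$ by $m\ge1$ operations, each a differentiation or a multiplication by $T'$, the first being a multiplication. For every $y\in[0,1/e)$, there is $\delta>0$ such that $y+\delta<1/e$ and*

$$\frac{g(y+\delta)}{e\delta}\le\Big(1+\frac3m\Big)g'(y).$$

*Proof.* By (1) and (2), $g=\sum_{b\ge0}a_b\,e^{mT}\zeta^{m+b}$ is a finite sum with $a_b\ge0$. At a fixed argument in $[0,1/e)$, choose $b$ at random in proportion to its term.

*Step 1: $\mathrm{Var}(b)\le m$.* The variable $b$ is the endpoint of a weighted path $b_1=0,b_2,\dots,b_m$. By (2), after removing a common factor, the step from time $i$ stays at $b$ with weight $1$ and moves to $b+1$ with weight $q_i(b)$. Here $q_i(b)=\zeta\,(1+b/i)$ for a differentiation, and $q_i=0$ for a multiplication.

The total weight of the continuations from $b$ at time $i$ satisfies

$$V_m(b)=1,\qquad V_i(b)=V_{i+1}(b)+q_i(b)V_{i+1}(b+1).$$

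Each $V_i$ is positive and log-concave on $b\ge0$. Indeed, write $v_b=V_{i+1}(b)$ and $q_b=q_i(b)$. Since $q_b$ is affine in $b$, the difference $V_i(b)^2-V_i(b-1)V_i(b+1)$ equals

$$(v_b^2-v_{b-1}v_{b+1})+q_{b+1}(v_bv_{b+1}-v_{b-1}v_{b+2})+(q_b^2v_{b+1}^2-q_{b-1}q_{b+1}v_bv_{b+2}).$$

All three terms are non-negative by backward induction.

The random path is a Markov chain. Its probability $p_i(b)$ of moving up has odds $q_i(b)V_{i+1}(b+1)/V_{i+1}(b)$. For a differentiation, log-concavity shows that raising $b$ by one raises the log-odds by at most $1/i$. In all cases, then, $-1\le p_i(b+1)-p_i(b)\le1/(4i)$. So $b\mapsto b+p_i(b)$ is $(1+\frac1{4i})$-Lipschitz, and

$$\mathrm{Var}(b_{i+1})\le\Big(1+\frac1{4i}\Big)^2\mathrm{Var}(b_i)+\frac14.$$

Induction gives $\mathrm{Var}(b_i)\le i$.

*Step 2: curvature.* Let $\varphi=\ln g$, $r=m+b$, and $Y=m+\zeta\,\mathbb E[r]$. Differentiating the sum gives

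$$\varphi'=T'Y,\qquad \varphi''=(T')^2\big((1+\zeta)Y+\zeta^2\,\mathbb E[r]+\zeta^2\,\mathrm{Var}(b)\big).$$

Since $Y\ge m(1+\zeta)$, each of the three summands is at most $Y^2/m$. With $\eta=3/m$, we obtain $(1/\varphi')'\ge-\eta$ throughout $[0,1/e)$.

*Step 3: the shift.* Put $\mu=\varphi'(y)$ and $\delta=1/((1+\eta)\mu)$. As $\varphi'$ tends to infinity at $1/e$, Step 2 gives $1/e-y\ge1/(\eta\mu)>\delta$. It also gives

$$\varphi(y+\delta)-\varphi(y)\le\int_0^\delta\frac{\mu\,ds}{1-\eta\mu s}=\frac{\ln(1+\eta)}\eta\le1.$$

Hence $g(y+\delta)/(e\delta)\le g(y)/\delta=(1+\eta)g'(y)$. □

*Proof of Theorem 6.* Since $\Lambda$ is convex and increasing, the set function $B\mapsto\Lambda(\sum_{c\in B}\delta_c)$ is supermodular and non-decreasing. By Fact 1, the integral in $\Phi_\delta$ is a concave, non-decreasing function of $\theta$. Each $\theta_c$ is concave in $t$. So each $\Phi_\delta$ is convex, and so is their supremum.

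Up to measure zero, $\mathcal K$ is partitioned into the chambers $0<t_{x_1}<\dots<t_{x_{u+1}}$, one for each $\pi$ in (3). On a chamber, use the coordinates $s_1=t_{x_1}$ and $s_i=t_{x_i}-t_{x_{i-1}}$, which have Jacobian one. Let $y_i$ be the sum of $\delta_c$ over $C_i\cup\dots\cup C_{u+1}$. Replacing the derivative for each item $c$ in $\mathcal D_\pi$ by the operator $g\mapsto g(\cdot+\delta_c)/(e\delta_c)$ gives

$$\mathcal S_{\pi,\delta}(g_1,\dots,g_{u+1})=\frac{\prod_ig_i(y_i)}{\prod_c(e\delta_c)}.$$

For $g_i=e^{-s_i(1-\Lambda)}$, this is exactly $e^{-\Phi_\delta(t)}$. Also, both coefficientwise and pointwise on $[0,1/e)$,

$$\int_0^\infty e^{-s(1-\Lambda)}\,ds=T'. \tag{10}$$

*Lower bound.* The functions $e^{mT}\zeta^r$ with $m,r\ge0$ are log-convex, because $T$ and $\ln\zeta$ have non-negative coefficients. Sums and products preserve log-convexity. By (1) and (2), every $\partial^k\Lambda$ with $k\ge1$ is therefore log-convex. The $g_i$ are log-convex too. Every intermediate function $g$ in $\mathcal D_\pi(g_1,\dots,g_{u+1})$ is a positive combination of products of these functions, and so

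$$g(y+\delta_c)\ge g(y)\,e^{\delta_cg'(y)/g(y)}\ge e\,\delta_c\,g'(y).$$

Applying this from the outermost derivative inward gives $\mathcal D_\pi(g_1,\dots,g_{u+1})\le e^{-\Phi_\delta(t)}$ for every $\delta$. Take the infimum over $\delta$ and integrate over the chamber. By multilinearity and (10), the left side integrates to $\mathcal D_\pi(T',\dots,T')$. Summing over $\pi$ gives $D(O)\le I(O)$.

*Upper bound.* For any fixed $\delta$, equation (10) bounds the integral of $e^{-\Phi}$ over the chamber by $\mathcal S_{\pi,\delta}(T',\dots,T')$. Choose the $\delta_c$ from the outermost derivative inward, applying Lemma 4 with $y$ equal to the sum of those already chosen.

There are $n+1$ operations in total, so the derivatives use distinct values $m\in\{1,\dots,n\}$. Consequently,

$$\mathcal S_{\pi,\delta}(T',\dots,T')\le\prod_{m=1}^n\Big(1+\frac3m\Big)\,\mathcal D_\pi(T',\dots,T')\le(n+1)^3\,\mathcal D_\pi(T',\dots,T').$$

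Summing over $\pi$ completes the proof. □

**Theorem 7** *A randomized polynomial-time algorithm approximates $\mathcal F(O)$ within a factor $O(n^4)$.*

*Proof.* By Theorems 4 and 6, it suffices to estimate $I(O)$ within a constant factor. Since $0\le\Lambda\le1$, the function $\Phi$ is $2$-Lipschitz in the maximum norm. Moreover,

$$t_\top/4-n\ln(4n)\le\Phi(t)\le t_\top. \tag{11}$$

The lower bound follows by taking $\delta_c=1/(4n)$ and using $\Lambda(1/4)\le e/4$.

To evaluate $\Phi(t)$ to accuracy $\xi$, note that $\Phi_\delta(t)$ is concave in $\delta$. By (11), we may assume $\delta_c\ge e^{-t_\top-1}(4n)^{-n}$. Scaling $\delta$ by $1-\xi/(2n)$ keeps its sum away from $1/e$ and loses at most $\xi$. The function $T$ can be evaluated by bisection. Thus, for $t$ of polynomial norm, the ellipsoid method [10] evaluates $\Phi(t)$ in time polynomial in $n$ and $\log(1/\xi)$. It also finds $t^*\in\mathcal K$ with $\Phi(t^*)\le\min\Phi+1/4$, and an integer $h\in[\min\Phi+1,\min\Phi+3]$.

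For integers $k\ge0$, let $\mathcal K_k=\{t\in\mathcal K:\Phi(t)\le h+k\}$. Exchanging sum and integral shows that

$$e^{-3}I(O)\le\sum_{k\ge0}e^{-h-k}\,\mathrm{vol}(\mathcal K_k)\le2I(O).$$

Convexity gives $\mathrm{vol}(\mathcal K_k)\le(k+1)^{n+1}\mathrm{vol}(\mathcal K_0)$, so the first $O(n\log(n+1))$ terms carry at least half of the sum.

Each of these bodies has polynomial diameter by (11), and evaluating $\Phi$ provides a weak membership oracle. Each contains the ball of radius $1/(16(n+1))$ around $t^*+p/(8(n+1))$, where $p_{x_i}=i$ for some linear extension $\pi$. Fact 2 now applies. □

## 6 Tractable Inference via Narrow Decompositions

To apply Fact 3, we need a search tree whose nodes are again instances of our problem. Fixing edges would introduce parent statements, which are hard by Theorem 2(b). Instead, we follow the tree that contains most of the upper items, and count everything beside it exactly.

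**Small instances.** If a down-set $X$ has $u$ upper items, then $\mathcal F(X)$ can be computed exactly in time $4^un^{O(1)}$. Choose the node set $X'$ of the tree containing a fixed item, and its root $x$, and sum $\mathcal F(X'-x)\,\mathcal F(X\setminus X')$ over these choices. Each count depends only on a set of upper items and a number of free items. There are thus at most $2^u(n+1)$ subproblems, each with $2^un^{O(1)}$ terms after grouping the choices of free items. Tracing the recurrence backward gives a uniform sample.

**Definition 8** Fix $M\ge1$. A down-set $X$ with $u$ upper items is *small* if $2^u\le M^3$. A forest extension of $X$ is *narrow* if one of its trees, the *main tree*, contains all but $j$ upper items, where $j<u/2$ and $\binom uj\le M$.

> **Algorithm** treeCount$(O,\epsilon)$
>
> 1. Set $M=\lceil\kappa n^{14}/\epsilon^2\rceil$ for a sufficiently large constant $\kappa$.
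> 2. Define a search tree with root labeled $\mathcal H$. A node labeled by a down-set $X$, with $J=X\cap U$, $u=|J|$, and $k$ free items, is expanded as follows.
>    - If $X$ is small, it has one edge, of weight $\mathcal F(X)$, to a leaf.
>    - Otherwise, list all $J'\subseteq J$ such that $j=|J\setminus J'|$ satisfies $j<u/2$ and $\binom uj\le M$, and either $J'=J$ or $\{J',J\setminus J'\}$ is a split. For each $0\le k'\le k$, let $X'$ consist of $J'\cup C(J')$ and the first $k'$ free items. For each maximal $x\in X'$, create a child $X'-x$ with edge weight $\binom k{k'}\mathcal F(X\setminus X')$.
> 3. Run the algorithm of Fact 3, estimating the value of a node $X$ by applying Theorem 7 to $X$.

**Figure 1.** Approximate counting of forest extensions.

*Proof of Theorem 3.* Let $0<\epsilon\le1$, and consider the algorithm in Figure 1.

*Running time.* The search tree has depth at most $n+1$. A node has at most $nM$ candidate sets $J'$, which can be listed directly. Every exact count concerns a small down-set, since $2^j\le\binom uj\le M$ for $j<u/2$. So a node can be expanded in time polynomial in $n$ and $M$.

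*Accuracy.* Suppose that $X$ is not small. We claim that every forest extension that is not narrow is $M$-wide. This is clear if one tree has more than $u/2$ upper items. Otherwise, some collection of trees has $u_1\in[u/3,2u/3]$ upper items, and $\binom u{u_1}\ge2^{u/3}>M$.

By Theorem 5 and the choice of $M$, the fraction of forests that are not narrow is at most $\eta=\epsilon/(10n)$. The number of narrow forests is exactly the sum, over the children of $X$, of the edge weight times $\mathcal F(X'-x)$. Induction therefore gives

$$(1-\eta)^{|X|}\,\mathcal F(X)\le\mathrm{value}(X)\le\mathcal F(X).$$

So Theorem 7 estimates every value within a polynomial factor, and the root has value at least $(1-\epsilon/10)\mathcal F(O)$. Fact 3, run with accuracy $\epsilon/10$, gives the FPRAS.

*Sampling.* Draw a path using Fact 3, and build a forest from the bottom up. At the small node, take a uniform forest extension. At each earlier node $X$, attach the current forest below $x$, add a uniform forest extension of $X\setminus X'$, and permute the free items of $X$ uniformly. The permutation spreads the factor $\binom k{k'}$ evenly over the possible sets of free items in the main tree.

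By induction, an exactly distributed path yields a uniform forest among those that are narrow at every step. These are all but an $\epsilon/10$ fraction of the forest extensions, so the total variation error is at most $\epsilon$.

Tree extensions are handled by first choosing the root, as noted after Definition 2. □

We can now answer queries. As in [19], the algorithm enumerates subsets of statements, but here only the soft statements enter the exponent.

**Theorem 8** *Let $P$ be a PPLN over forests consisting of an acyclic set of hard atoms and $k$ soft statements, each a conjunction of atoms with non-negative weight. In randomized time $2^k$ times a polynomial in the input size and $1/\epsilon$, and with success probability at least $3/4$, one can compute:*

*(a) $Z$ within a factor $1+\epsilon$;*

*(b) $\Pr(Q)$ within additive error $\epsilon$, for an arbitrary statement $Q$;*

*(c) $\Pr(Q)$ within a factor $1+\epsilon$, if $Q$ is a disjunction of conjunctions of atoms.*

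*Proof.* A soft statement $S_i$ multiplies the score of a world $\lambda$ by $1+(e^{w_i}-1)\mathbf 1[\lambda\models S_i]$. For $B\subseteq\{1,\dots,k\}$, let $\mathcal W_B$ be the set of worlds that satisfy the hard atoms and every $S_i$ with $i\in B$. It is empty if these atoms contain a cycle, and otherwise it is the set of forest extensions of an SPO. Expanding the product gives

$$Z=\sum_B|\mathcal W_B|\prod_{i\in B}(e^{w_i}-1).$$

All terms are non-negative, so Theorem 3 gives (a).

The expansion also expresses the distribution as a mixture of uniform distributions on the sets $\mathcal W_B$. We can thus sample from it with small total variation error, which gives (b).

For (c), the numerator of $\Pr(Q)$ is the same sum with each $\mathcal W_B$ restricted to $Q$. This restriction is a union, over the disjuncts of $Q$, of sets that we can approximately count, almost uniformly sample, and test for membership. The union estimator of Karp, Luby, and Madras [13] approximates its size. □

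## 7 Related Work

PPLNs were introduced in [19], and exact variable elimination for weighted orderings was developed in [18]. Both use rankings as worlds. Recent work also concerns rankings, with or without ties. Liu and Meng [16] classify the complexity of exact counting under ordering constraints, and Gheissari, Lee, and Vigoda [9] prove rapid mixing for permutations with a uniform positive bias.

The closest predecessor of Theorem 3 is the FPRAS for linear extensions, obtained through volumes by Dyer, Frieze, and Kannan [6] and through adjacent transpositions by Karzanov and Khachiyan [14] and Bubley and Dyer [5]. It corresponds to the case in which the SPO has a least item. For trees, Bodirsky and Kutz [2] study the consistency of partial descriptions. Bordewich, Semple, and Talbot [3] prove #P-completeness for counting phylogenetic trees that display given subtrees. That problem has different constraints, and our algorithm does not cover it.

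Several ingredients of the proof are classical. Decomposing a tree along a marked path is due to Joyal [12], and the division into chambers follows Stanley [21]. The polynomials arising from repeated differentiation of $T$ are studied in [11]. The log-concavity calculation in Lemma 4 is of the kind used for triangular recurrences by Kurtz [15]. Passing from a polynomial factor to an FPRAS is the method of Sinclair and Jerrum [20]. The new steps are the single-branch bound, the comparison with a log-concave integral, and the narrow decomposition that makes their method applicable.

## 8 Summary and Outlook

We have shown that the trees and forests extending an arbitrary SPO can be approximately counted and almost uniformly sampled in polynomial time. This gives approximate inference for PPLNs over trees with any number of hard atoms and few soft conjunctions of non-negative weight. Negated hard atoms, parent statements, and unrestricted numbers of soft atoms each make approximating the partition function NP-hard.

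The running time is a polynomial of high degree, and we make no claim of practical efficiency. A rapidly mixing local Markov chain on tree extensions would be a natural next step. It also remains open whether an FPRAS exists when a bounded number of hard atoms are negated.
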